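# Ranking-Based Adaptive Data Collection: One Degree of Freedom per Pair of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Many adaptive experiments use their data only through the ranking of the sample means. Examples include Greedy, $\epsilon_t$-Greedy, their randomized versions, and an A/B test that ends once one arm has led for long enough. Classical tests are invalid for such data, and corrections that cover arbitrary algorithms grow with the sample size. We show that the cost of using rankings is bounded, and we determine it. For two Gaussian arms, under every ranking-based allocation and stopping rule and for all means, the squared two-sample statistic is stochastically dominated by $\chi^2_2$. Replacing 1.96 by 2.45 therefore gives a valid 95% interval, and the bound is sharp. We also prove a finite-sample version for unknown variance and an asymptotic version for paired non-Gaussian rewards. For $K$ equally sampled Gaussian arms, ranking-based stopping costs one extra degree of freedom per pair of arms. This holds for exponential moments at all means and for tail probabilities at equal means, and it is again sharp. With three arms and unrestricted allocation, no bounded correction exists.

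**Keywords:** Multiarmed bandits. Ranking feedback. Optional stopping. Type I error. Weyl chamber.

## 1 Introduction

Clinical trials and online experiments often let earlier outcomes decide which arm is sampled next and when sampling ends. The resulting sample means are biased (Nie et al. [2018]), and the usual intervals can lose their coverage. Zhao et al. [2024] proposed to mix a multi-armed bandit (MAB) algorithm with a randomization step. They proved regret bounds for this rMAB procedure and found in simulations that it improves the two-sample $T$-test. They gave no guarantee for the test, and they left open the treatment of data that have already been collected.

Several remedies are available. One can add noise during collection (Nie et al. [2018], Neel and Roth [2018]), or reweight by known assignment probabilities (Hadad et al. [2021]). One can use an algorithm whose pull counts concentrate, so that normality returns in the limit (Khamaru and Zhang [2024], Yan and Zhong [2026]). That limit can be approached very slowly (Wang et al. [2026]), and normality can fail for $\epsilon$-Greedy (Zhang et al. [2020]). Confidence sequences require no knowledge of the algorithm (Howard et al. [2021]), but they carry an iterated logarithm, which is unavoidable in general even at a fixed horizon (Vovk and Wang [2026]). Likewise, the normalized squared error of a sample mean has no finite bound over general stopping rules (Shin et al. [2019], Example 3). Proschan and Hunsberger [1995] obtained an exact worst-case error that is free of the horizon, for a single adaptive choice of sample size.

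This paper obtains exact worst-case bounds for an unlimited number of adaptive decisions, provided that they depend only on rankings. The results have three features: (i) they apply after collection, so they add no regret; (ii) the analyst need not know the algorithm, its tuning or its assignment probabilities; (iii) the constants are sharp and do not depend on the horizon.

Maran et al. [2024] studied regret under this form of feedback. They showed that regret of order $\sqrt T$, up to logarithms, remains attainable for Gaussian rewards. Our proofs also build on classical ideas. Robbins and Siegmund [1974] reduced two-arm allocation to one Brownian motion. A driftless Brownian motion, given its past signs, has a scaled Rayleigh law (Azéma and Yor [1989]). This is essentially the equal-means, known-variance case of our first theorem. Brownian particles conditioned not to collide are described by the Vandermonde determinant (Grabiner [1999], Katori and Tanemura [2002]), and they supply our extremal example. The main new ingredients are a change of noise level that handles arbitrary means, and an inequality that bounds the effect of every ranking history by that of a history without collisions.

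Section 2 defines the designs and explains the difficulty. Section 3 states the theorems, Section 4 gives critical values, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Challenges in Statistical Inference for Ranking-Based Designs

There are $K$ arms with mutually independent rewards. Except in Theorem 3.5, the rewards of arm $k$ are i.i.d. $N(\mu_k,\sigma^2)$. Let $N_k(t)$ and $\hat\mu_k(t)$ be its number of pulls and its sample mean at time $t$. The *ranking* is the order of the $K$ sample means.

A *ranking design* first pulls each arm once. Every later decision, to pull an arm or to stop, is a function of the rankings seen so far and of a random seed independent of the rewards. The design stops at an almost surely finite time $\tau$.

Greedy, $\epsilon_t$-Greedy and explore-then-commit are ranking designs. So are rGreedy(US) and rGreedy(WF) of Zhao et al. [2024], for every schedule of randomization probabilities. Indeed, water-filling uses only the pull counts, which the seed and the past rankings determine.

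For $K=2$, put
$$\Delta=\mu_1-\mu_2,\quad D_t=\hat\mu_1(t)-\hat\mu_2(t),\quad v_t=\frac1{N_1(t)}+\frac1{N_2(t)},\quad Z_t=\frac{D_t-\Delta}{\sigma\sqrt{v_t}} .$$
The pooled $T$-statistic $\hat Z_t$ replaces $\sigma^2$ by $\mathrm{RSS}/(t-2)$, where RSS is the within-arm sum of squares.

An unrestricted design can make $|Z_\tau|$ exceed any constant with probability one, by the law of the iterated logarithm. A ranking design also learns about the size of $Z_t$, because a long lead suggests a large difference. It receives arbitrarily many bits, it can wait for a rare pattern, and it can choose which sample mean to move. Counting the bits or the possible histories therefore gives no bound that is free of the horizon.

## 3 Inference after Ranking Designs

We begin with two arms and arbitrary allocation.

**Theorem 3.1** *Let $K=2$. For every ranking design, all $\mu_1,\mu_2,\sigma$, and all $z>0$,*
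$$\mathbb P(|Z_\tau|>z)\le e^{-z^2/2}=\mathbb P(\chi^2_2>z^2). \tag{1}$$
*If the total number of pulls is a fixed $T\ge4$, then*
$$\mathbb P(|\hat Z_T|>z)\le\Big(1+\frac{z^2}{T-2}\Big)^{-(T-3)/2}. \tag{2}$$
*When $\mu_1=\mu_2$, the supremum over designs of the probability in (1) is $e^{-z^2/2}$. The supremum of the probability in (2) tends to the same value as $T\to\infty$.*

Thus $D_\tau\pm\sigma\sqrt{2v_\tau\log(1/\alpha)}$ covers $\Delta$ with probability at least $1-\alpha$, and $\mathbb EZ_\tau^2\le2$.

For general $K$, call a design *balanced* if it pulls every arm once per round and sees the ranking only at the end of each round. Time is then counted in rounds. Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto the vectors with zero sum, and define
$$X=\frac{\tau\,\|\Pi(\hat\mu(\tau)-\mu)\|^2}{\sigma^2},\qquad d=K-1+\binom K2 .$$
For a fixed $\tau$, this is the analysis of variance statistic, with law $\chi^2_{K-1}$.

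**Theorem 3.2** *Let $K\ge2$.*

*(a) For every balanced ranking design and every $\mu$,*
$$\mathbb Ee^{\beta X}\le(1-2\beta)^{-d/2},\qquad 0\le\beta<1/2 .$$
*In particular, $\mathbb EX\le d$ and $\mathbb P(X\ge d+2\sqrt{dx}+2x)\le e^{-x}$ for all $x>0$.*

*(b) If all means are equal, then $\mathbb P(X>q)\le\mathbb P(\chi^2_d>q)$ for every such design and every $q$. This also holds conditionally on the observed rankings.*

*(c) If all means are equal, there is a sequence of balanced ranking designs, each with a bounded stopping time, along which $X$ converges in law to $\chi^2_d$.*

An *elimination design* pulls each active arm once per round. It uses the seed and the past rankings among active arms to drop arms permanently or to stop. Successive Rejects (Audibert et al. [2010]) is an example.

**Corollary 3.3** *In an elimination design, let $N_k$ and $\hat\mu_k$ be the final count and sample mean of arm $k$. For every $\mu$ and $k$, the bounds of Theorem 3.2(a) hold for $N_k(\hat\mu_k-\mu_k)^2/\sigma^2$, with $K(K+1)/2$ in place of $d$.*

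Some restriction on the allocation is necessary beyond two arms.

**Proposition 3.4** *Let $K=3$ and let the means be equal. For all $z$ and $\epsilon>0$, there is a ranking design with bounded stopping time under which the two-sample $Z$-statistic of arms 1 and 3 exceeds $z$ with probability at least $1-\epsilon$.*

Finally, the constant in (1) does not depend on normality when the two arms are sampled in pairs. Let $\xi_1,\xi_2,\dots$ be the i.i.d. differences of paired rewards, with mean $\Delta$. Let $S_t$ and $\hat\sigma_t$ be the sum and the sample standard deviation of the first $t$ differences. Fix $M\ge2$, and let $\mathcal P_M$ consist of the nondegenerate laws with $\mathbb E|\xi-\Delta|^3\le M(\operatorname{Var}\xi)^{3/2}<\infty$. Let $\mathcal T_n$ be the set of finite stopping times $\tau\ge n$ that use only the seed and the signs of $S_1,S_2,\dots$, where zero counts as a third sign.

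**Theorem 3.5** *For every $z>0$,*
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P_M}\ \sup_{\tau\in\mathcal T_n}\ \mathbb P\big(|S_\tau-\tau\Delta|>z\hat\sigma_\tau\sqrt\tau\big)=e^{-z^2/2}.$$

There is no upper limit on $\tau$ and no restriction on $\Delta$. The theorem covers Bernoulli arms, uniformly over success probabilities in a compact subset of $(0,1)$.

## 4 Numerical results

Table 1 evaluates Theorem 3.1. No simulation is involved.

| Nominal two-sided level | 0.10 | 0.05 | 0.01 |
|---|---|---|---|
| Critical value, fixed design | 1.645 | 1.960 | 2.576 |
| Its worst error over ranking designs | 0.259 | 0.147 | 0.036 |
| Critical value from (1) | 2.146 | 2.448 | 3.035 |
| Critical value from (2), $T=500$ | 2.153 | 2.458 | 3.052 |

Table 1: Errors and critical values for two arms.

At the 5% level, the corrected interval is about 25% wider than the classical one. For comparison, ten equally spaced looks at the full statistic require the constant critical value 2.555 (Pocock [1977]).

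At $T=500$, the uncorrected pooled 95% interval has coverage at least 0.853 under every ranking design. The coverage 0.892 reported for $\epsilon_t$-Greedy by Zhao et al. [2024] agrees with this bound. Their value 0.533 for Greedy cannot arise from the pooled statistic. They do not specify their variance estimator, and the choice matters because Greedy often leaves one arm with very few pulls.

## 5 Discussion

For two arms, one fixed correction makes the pooled $T$-test valid after any ranking design. This includes randomized Greedy with any amount of randomization. For $K$ equally sampled arms, the worst case has $\binom K2$ extra degrees of freedom. It is approached by waiting until the whole ranking has stayed unchanged for a long time.

The results do not cover rules that use the size of a lead, such as UCB, Thompson Sampling, or stopping when a $p$-value is small. For $K\ge3$ we assume Gaussian rewards with known variance. Since $d$ is quadratic in $K$, a confidence sequence can be shorter when there are many arms and the horizon is moderate. For $K\ge3$ and unequal means, we have proved the sharp exponential moment bound but not stochastic domination by $\chi^2_d$. Whether that stronger statement holds remains open.

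## 6 Appendix

### 6.1 Technical Proofs

#### 6.1.1 Notations

We draw an infinite reward sequence for each arm in advance. For upper bounds we condition on the seed, so the design is deterministic. Rescaling does not change rankings, so we take $\sigma=1$.

- $\mathbb P_\lambda$: the law with the same means and with standard deviation $1/\lambda$. Thus $\mathbb P=\mathbb P_1$.
- $H$: the sequence of rankings up to $\tau$. It takes countably many values $h$.
- $W$: a standard Brownian motion in $\mathbb R$ or $\mathbb R^K$.
- $\varphi_v$: the $N(0,v)$ density, with $\varphi=\varphi_1$.
- $G$: a standard normal variable independent of everything else.
- $p=\binom K2$ and $V(y)=\prod_{i<j}(y_i-y_j)$. The polynomial $V$ is harmonic and homogeneous of degree $p$.

#### 6.1.2 Proof for Theorem 3.1.

We may assume that $\tau$ is bounded. The general case follows by applying the result to $\min(\tau,n)$ and letting $n\to\infty$.

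**Step 1.** Fix a terminal history $h=(\varepsilon_2,\dots,\varepsilon_n)$, where $\varepsilon_t$ is the sign of $D_t$. It determines the allocation, and hence numbers $v_2>\dots>v_n$. Compute $D_2,\dots,D_n$ from the reward sequences using this fixed allocation. Then $H=h$ exactly when these differences have the signs in $h$.

The differences are jointly Gaussian, with mean $\Delta$ and covariance $\lambda^{-2}\min(v_s,v_t)$ under $\mathbb P_\lambda$. They therefore have the law of $\Delta+W(v_t)/\lambda$. Independence of increments gives
$$\mathbb P_\lambda(H=h,\ D_\tau\in dy)=\frac{\lambda}{\sqrt{2\pi v_n}}\,e^{-\lambda^2(y-\Delta)^2/(2v_n)}\,u_h(\lambda y)\,dy, \tag{3}$$
where
$$u_h(y)=\mathbb P\big(\operatorname{sign}\{y+W(v_t-v_n)\}=\varepsilon_t\text{ for }2\le t\le n\big).$$

**Step 2.** Let $y$ have sign $\varepsilon_n$. The first zero $r$ of $y+W$ has density $|y|(2\pi r^3)^{-1/2}e^{-y^2/(2r)}$. Before time $r$ the sign is $\varepsilon_n$, and afterwards the path is a fresh Brownian motion from zero. Given $r$, the required signs therefore have a probability $a_h(r)$ that does not depend on $y$. Hence
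$$u_h(\lambda y)=\lambda\int_0^\infty\frac{|y|\,a_h(r)}{\sqrt{2\pi r^3}}\,e^{-\lambda^2y^2/(2r)}dr=\lambda\int_0^\infty e^{-\lambda^2w/2}\,\kappa_{h,y}(dw).$$
Here $w=y^2/r$, and $\kappa_{h,y}$ is a positive measure that does not depend on $\lambda$.

Introduce a variable $\Xi\ge0$ whose law given $(H,D_\tau)=(h,y)$ is $e^{-w/2}\kappa_{h,y}(dw)/u_h(y)$. Then
$$\mathbb E\big[e^{-(\lambda^2-1)\Xi/2}\mid h,y\big]=\frac{u_h(\lambda y)}{\lambda\,u_h(y)}. \tag{4}$$

**Step 3.** Let $Q=Z_\tau^2+\Xi$. By (3) and (4), for every $\lambda\ge1$,
$$\mathbb Ee^{-(\lambda^2-1)Q/2}=\lambda^{-2}\sum_h\mathbb P_\lambda(H=h)=\lambda^{-2}.$$
This is the Laplace transform of $\chi^2_2$. Thus $Q$ has exactly that law, and $Z_\tau^2\le Q$ proves (1).

**Step 4.** Let $\tau=T$ and $\nu=T-2$. Under the fixed allocation belonging to $h$, the residuals form a standard Gaussian vector in a space of dimension $\nu$. This vector is independent of $D_T$, and it determines every $D_t-D_T$. Multiplying its density by $\lambda^\nu e^{-(\lambda^2-1)\mathrm{RSS}/2}$ changes its standard deviation to $1/\lambda$. Consequently,
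$$\mathbb E\big[e^{-(\lambda^2-1)\mathrm{RSS}/2}\mid H=h,\ D_T=y\big]=\lambda^{-\nu}\,\frac{u_h(\lambda y)}{u_h(y)}.$$
By (4), the triple $(H,D_T,\mathrm{RSS})$ has the law of $(H,D_T,\Xi+R)$, where $R\sim\chi^2_{\nu-1}$ is independent of $(H,D_T,\Xi)$. In this representation $\hat Z_T^2=\nu Z_T^2/(\Xi+R)\le\nu Q/R$. Therefore
$$\mathbb P(|\hat Z_T|>z)\le\mathbb Ee^{-z^2R/(2\nu)}=(1+z^2/\nu)^{-(\nu-1)/2},$$
which is (2).

**Step 5.** Theorem 3.2(c) with $K=2$ shows that (1) is sharp. For (2), fix one of those balanced rules, with at most $n$ rounds. After the two initial pulls, bring arm 1 to $T-n$ pulls. Apply the rule to the signs seen at sample sizes $1,2,\dots$ of arm 2. When it stops, give the remaining pulls to arm 1.

As $T\to\infty$, the sample mean of arm 1 tends to $\mu_1$ and the pooled variance tends to one. Thus $\hat Z_T$ converges in law to the statistic of the balanced rule, which proves the last assertion. ∎

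#### 6.1.3 Proof for Theorem 3.2.

A *chamber* is the set of points of $\mathbb R^K$ with a prescribed strict ranking. The key estimate is the following lemma, proved in Section 6.1.6.

**Lemma 6.1** *Let $0=s_0<s_1<\dots<s_m$, let $C_0,\dots,C_m$ be any chambers, and put*
$$u(y)=\mathbb P\big(y+W(s_j)\in C_j\text{ for all }j\big).$$
*For every $y$ with distinct coordinates, $\lambda^{-p}u(\lambda y)$ is nonincreasing in $\lambda>0$.*

**Step 1.** Under $\mathbb P_\lambda$, the sample means have the law of $\mu+W(1/t)/\lambda$. Let $h$ be a terminal history of $n$ rounds. As in (3), on the space of vectors with zero sum,
$$\mathbb P_\lambda(H=h,\ \Pi\hat\mu(\tau)\in dy)=\Big(\frac{\lambda^2n}{2\pi}\Big)^{(K-1)/2}e^{-\lambda^2n\|y-\Pi\mu\|^2/2}\,u_h(\lambda y)\,dy. \tag{5}$$
Here $u_h$ has the form in Lemma 6.1, with the times $1/t-1/n$ for $t=n,\dots,1$.

For $\lambda\le1$, the lemma gives $u_h(\lambda y)\ge\lambda^pu_h(y)$. Integrating (5) and summing over $h$ yields
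$$1\ge\lambda^{K-1+p}\,\mathbb Ee^{(1-\lambda^2)X/2}.$$
Setting $\lambda^2=1-2\beta$ proves the exponential moment bound. The other statements in (a) follow by letting $\beta\downarrow0$ and by the usual Chernoff bound for $\chi^2_d$.

**Step 2.** Suppose $\Pi\mu=0$. Condition on $h$ and on the direction $\omega$ of $y$. By (5), the density of $\sqrt X$ at $r$ is proportional to
$$r^{d-1}e^{-r^2/2}\cdot r^{-p}u_h(r\omega/\sqrt n).$$
This is the $\chi_d$ density multiplied by a nonincreasing function. Such a law is stochastically smaller than $\chi_d$, which proves (b).

**Step 3.** For (c), take $\mu=0$ and fix integers $b\ge2$, $J\ge1$ and $m>b$. For $1\le j\le J$, block $j$ consists of rounds $m^j,\dots,bm^j$. Stop at the end of the first block in which the ranking is constant, or at the end of block $J$ if there is none.

Realize the reward sums as $W(t)$ at integer times. As $m\to\infty$, the processes $m^{-j/2}W(m^j\,\cdot)$ converge jointly to independent Brownian motions, and the observation grids become dense. The event that the ranking is constant on $[1,b]$ has positive probability, and its boundary has probability zero. Let $m\to\infty$ and then $J\to\infty$. The law of $\sqrt\tau\,\hat\mu(\tau)$ tends to that of $W(b)/\sqrt b$ conditioned on this event.

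By time inversion, the density of this law is proportional to $e^{-\|y\|^2/2}f(y/\sqrt{b-1})$, where
$$f(y)=\mathbb P(\text{no two coordinates of }y+W\text{ meet during }[0,1]).$$
Lemma 6.1, applied on increasingly fine grids, shows that $\lambda^{-p}f(\lambda y)$ increases as $\lambda\downarrow0$. Its limit is $c_K|V(y)|$ for a constant $c_K>0$ (Grabiner [1999]). By monotone convergence, the law tends as $b\to\infty$ to the one with density proportional to $|V(y)|e^{-\|y\|^2/2}$.

Since $V(y)=V(\Pi y)$ is homogeneous of degree $p$, the variable $\|\Pi y\|^2$ has law $\chi^2_{K-1+p}$ under this density. A diagonal sequence of designs proves (c). Their smallest possible stopping times tend to infinity. ∎

#### 6.1.4 Proofs for Corollary 3.3 and Proposition 3.4.

For the corollary, consider the balanced experiment that reads all $K$ reward sequences. Its rankings determine the elimination design, and $N_k$ is one of its ranking-based stopping times.

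The process $(I-\Pi)\hat\mu(t)$ is independent of the process $\Pi\hat\mu(t)$, which determines the rankings. At $\tau=N_k$, the variable $\tau\|\hat\mu(\tau)-\mu\|^2$ is therefore $X$ plus an independent $\chi^2_1$. It is at least $N_k(\hat\mu_k-\mu_k)^2$, and $d+1=K(K+1)/2$. ∎

For the proposition, take $\mu=0$, an odd $m\ge3$, and a multiple $n$ of $(2m)!$. Bring all three arms to $n$ pulls, and let $Y_0$ be $\sqrt n$ times the sample mean of arm 3. Put $w_i=1-i/(2m)$. At stage $i=1,\dots,m$, bring arm 1 (for odd $i$) or arm 2 (for even $i$) to $n/w_i$ pulls. Let $Y_i$ be $\sqrt n$ times its new sample mean.

The rankings reveal whether the event $E=\{Y_0<Y_1<\dots<Y_m\}$ occurs. The vector $Y$ has density
$$c_m\exp\Big[-\frac12\Big\{Y_0^2+\frac{Y_{m-1}^2}{w_{m-1}}+\frac{Y_m^2}{w_m}+m\sum_{i=1}^{m-2}(Y_{i+2}-Y_i)^2\Big\}\Big].$$
Use $Y_0$ and the gaps $Y_i-Y_{i-1}$ as coordinates. If $0<Y_0<1$ and all gaps lie in $(0,m^{-1/2})$, the expression in braces is at most $21m$. Thus $\mathbb P(E)\ge c_mm^{-m/2}e^{-11m}$.

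For $x>0$, keeping only $Y_0^2$ in the exponent gives $\mathbb P(E,\ Y_m-Y_0\le x)\le c_m\sqrt{2\pi}\,x^m/m!$. Hence
$$\mathbb P(Y_m-Y_0\le x\mid E)\le\sqrt{2\pi}\,\big(xe^{12}/\sqrt m\big)^m\longrightarrow0\qquad(m\to\infty).$$

The statistic for arms 1 and 3 is $(Y_m-Y_0)/\sqrt{3/2}$. Fix $m$ so that, given $E$, it exceeds $z$ with probability at least $1-\epsilon/2$. Repeat the construction with $n=n_1,\dots,n_J$, stopping at the first occurrence of $E$ or after the last attempt. As the ratios $n_{j+1}/n_j$ tend to infinity, the $J$ Gaussian vectors become independent. Choosing $J$ large and then the ratios large completes the proof. ∎

#### 6.1.5 Proof for Theorem 3.5.

We need the following form of the conditioned limit theorem of Iglehart [1974] and Bolthausen [1976]. It allows the law, the drift and the starting point to vary, and it is proved in Section 6.1.6.

**Lemma 6.2** *Let $S$ be a random walk from $x>0$, with step law in $\mathcal P_M$, variance one and mean $\delta$. Let $\zeta=\inf\{j:S_j\le0\}$.*

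*(i) There are $c_0,C>0$, depending only on $M$, such that whenever $m\ge1$ and $\delta^2m\le c_0$,*
$$\mathbb E[(S_m-x-\delta m)^2\mid\zeta>m]\le Cm .$$

*(ii) Along any sequence of such walks with $s\to\infty$, $x/\sqrt s\to0$ and $\delta\sqrt s\to\theta\in\mathbb R$, the law of $S_s/\sqrt s$ given $\zeta>s$ converges weakly to the law with density proportional to $y\varphi(y-\theta)$ on $y>0$.*

Normalize the variance to one. By the uniform strong law of Chung [1951], $\sup_{t\ge n}|\hat\sigma_t-1|\to0$ in probability, uniformly over $\mathcal P_M$. We may therefore work with $Z_t=(S_t-t\Delta)/\sqrt t$. The Gaussian designs in Step 3 of Section 6.1.3 give the lower bound.

For the upper bound, put $q=z^2$ and take any sequence of laws and stopping times $\tau\in\mathcal T_n$. By symmetry, assume $\Delta\ge0$. Passing to a subsequence, assume that $\Delta$ either tends to zero or stays bounded away from zero. Fix a large $R$ and let $N=\max\{n,\lceil R/\Delta^2\rceil\}$, with $N=\infty$ if $\Delta=0$.

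**Step 1.** We first treat $\tau\ge N$. Put $m=\lceil N/\sqrt R\rceil$. Doob's inequality for the reversed martingale $S_t/t$ gives
$$\mathbb P(S_t\le0\text{ for some }t\ge m)\le\frac1{m\Delta^2}\le R^{-1/2}. \tag{6}$$
Outside this event, $\tau$ equals the time $\tau'$ obtained by giving the rule the first $m$ signs followed by positive signs forever. The time $\tau'$ depends only on the first $m$ steps.

On $\{N\le\tau'<\infty\}$, those steps contribute at most $\sqrt{m/N}$ in $L^2$ to $Z_{\tau'}$. The Berry–Esseen theorem applies conditionally to the remaining steps. Thus
$$\mathbb P(Z_\tau^2>q,\ \tau\ge N)\le\mathbb P(G^2>q,\ \tau\ge N)+e_{n,R}, \tag{7}$$
where $\lim_{R\to\infty}\limsup_ne_{n,R}=0$.

If $\Delta$ stays away from zero, then $N=n$ eventually and (7) suffices. From now on, assume $\Delta\to0$.

**Step 2.** For $\Delta>0$, let $L=\max\{t\ge0:S_t\le0\}$ and $Y=\Delta^2L+G^2$. For $\Delta=0$, let $Y$ be $G^2$ plus an independent $\chi^2_1$.

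By the invariance principle and the first inequality in (6), $\Delta^2L$ converges in law to the last zero of $r+W(r)$. By time inversion, that zero has law $\chi^2_1$. Hence $Y$ converges in law to $\chi^2_2$.

If $S_t\ne0$, let $g$ be the first time of the current run of equal signs. If $S_t=0$, let $g=t$. Write $s=t-g$, and let $\mathcal G_t$ be generated by $g$ and $\xi_1,\dots,\xi_g$. Then $\{\tau=t\}\in\mathcal G_t$. Given $\mathcal G_t$, the continuation is a walk from $S_g$ conditioned to keep its sign for $s$ steps.

We have $|S_g|\le|\xi_g|$. The third moment bound and a union bound show that, with probability $1-O(n^{-1/5})$, $|S_g|\le t^{2/5}$ for all $t\ge n$.

**Step 3.** We claim that, uniformly over $n\le t<N$ and over states with $|S_g|\le t^{2/5}$,
$$\mathbb P(Z_t^2>q\mid\mathcal G_t)\le\mathbb P(Y>q\mid\mathcal G_t)+o(1). \tag{8}$$
Here $\Delta^2t\le R$. It suffices to check sequences of states along which the current sign is fixed, $\Delta\sqrt t\to\eta$ and $s/t\to a$. All laws in this step are conditional on these states.

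If $a=0$, Lemma 6.2(i), applied to $S$ or $-S$, gives $Z_t^2\to\eta^2$ in probability. Also $L\ge g-1$, so $Y\ge\eta^2+G^2-o(1)$. The left side of (8) tends to zero if $\eta^2<q$, and the right side tends to one otherwise.

Suppose $a>0$, and put $\theta=\eta\sqrt a$. By Lemma 6.2(ii), $S_t/\sqrt s$ converges in law to a variable $y$ with density $|y|\varphi(y-\theta)/I_\pm(\theta)$ on the half-line of the current sign, where
$$I_\pm(\theta)=\int_{\pm y>0}|y|\varphi(y-\theta)\,dy,\qquad I_+(\theta)-I_-(\theta)=\theta .$$
Then $Z_t$ converges in law to $y\sqrt a-\eta$. By the Cauchy–Schwarz inequality,
$$(y\sqrt a-\eta)^2\le\eta^2(1-a)+(y-\theta)^2. \tag{9}$$
We show that $Y$ converges in law to the right side of (9). If $\eta=0$, the right side has law $\chi^2_2$. So does the limit of $Y$, by the argument of Step 2, because $\Delta^2t\to0$ and $\Delta S_t\to0$.

If $\eta>0$, let $\rho$ be the first zero of $y+\theta r+W(r)$, with $W$ independent of $y$. The walk is unconditioned after time $t$. Thus $Y$ converges in law to $\eta^2(1-a)+\Lambda+G^2$, where
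$$\Lambda=\{\theta^2(1+\rho)+\chi^2_1\}\,\mathbf 1(\rho<\infty)$$
and the $\chi^2_1$ variable is independent of the others. For $\lambda\ge1$, the Brownian first passage formula is
$$\mathbb E\big[e^{-(\lambda^2-1)\theta^2\rho/2};\ \rho<\infty\mid y\big]=e^{-\theta y-\lambda\theta|y|}.$$
Taking $\lambda=1$ shows that $\mathbb P(\rho=\infty)$ is $\theta/I_+(\theta)$ for the positive sign and zero for the negative sign. Moreover,
$$\varphi(y-\theta)\,e^{-\theta y-\lambda\theta|y|-(\lambda^2-1)\theta^2/2}=\varphi(|y|+\lambda\theta).$$
It follows that
$$I_\pm(\theta)\,\mathbb Ee^{-(\lambda^2-1)(\Lambda+G^2)/2}=\frac\theta\lambda\,\mathbf 1(\text{positive sign})+\frac{I_-(\lambda\theta)}{\lambda^2}=\frac{I_\pm(\lambda\theta)}{\lambda^2}.$$
The substitution $y\mapsto\lambda y$ gives the same value for $I_\pm(\theta)\,\mathbb Ee^{-(\lambda^2-1)(y-\theta)^2/2}$. Hence $\Lambda+G^2$ has the law of $(y-\theta)^2$. The limiting laws are continuous, so (9) proves (8).

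**Step 4.** Multiply (8) by $\mathbf 1(\tau=t)$, take expectations, and sum over $n\le t<N$. The errors do not accumulate, since these events are disjoint. Adding (7) and using $Y\ge G^2$ gives
$$\mathbb P(Z_\tau^2>q)\le\mathbb P(Y>q)+o(1)+e_{n,R}.$$
Let $n\to\infty$ and then $R\to\infty$. The right side tends to $e^{-q/2}$. ∎

#### 6.1.6 Proofs of the lemmas.

**Proof of Lemma 6.1.**
For a nonempty proper subset $A$ of $\{1,\dots,K\}$, define
$$\Omega_A=\{y:\ y_i>y_j\text{ for all }i\in A,\ j\notin A\},\qquad b_A(y)=\sum_{i\in A,\,j\notin A}\frac1{y_i-y_j},\qquad\partial_A=\sum_{i\in A}\partial_i .$$
Let $\mathcal U$ be the class of smooth functions $u$ on $\mathbb R^K$ with the following properties:

- $\inf u>0$, and $u$ and each of its derivatives are bounded;
- $u$ is unchanged when a constant is added to all coordinates;
- $\partial_A\log u\le b_A$ on $\Omega_A$, for every $A$.

**Step 1.** We show that $\mathcal U$ is preserved by the heat semigroup $P_su(y)=\mathbb Eu(y+W(s))$. Only the last property needs proof. Let $\psi(s,y)=\log P_su(y)$ and define
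$$\Gamma_A=\partial_A\psi-b_A,\qquad\mathcal L=\partial_s-\tfrac12\nabla^2-\nabla\psi\cdot\nabla,$$
where $\nabla^2$ is the Laplacian. Differentiating $\partial_s\psi=\frac12\nabla^2\psi+\frac12\|\nabla\psi\|^2$ gives $\mathcal L\partial_A\psi=0$. Hence
$$\mathcal L\Gamma_A=\tfrac12\nabla^2b_A+\nabla\psi\cdot\nabla b_A. \tag{10}$$

Suppose that some $\Gamma_A$ is positive somewhere in $[0,\bar s]\times\Omega_A$. Since $\nabla\psi$ is bounded, we can choose $c>0$ such that $F=\sqrt{1+\|y\|^2}+cs$ satisfies $\mathcal LF\ge1$. For small $\epsilon>0$, the supremum of $\Gamma_A-\epsilon F$ over all $A$, $s\le\bar s$ and $y\in\Omega_A$ is positive.

This supremum is attained, because $F\to\infty$ at infinity and $b_A\to\infty$ at the boundary of $\Omega_A$. A maximizer $(A,s,y)$ has $s>0$, because $u\in\mathcal U$. At that point,
$$\mathcal L\Gamma_A\ge\epsilon,\qquad\gamma:=\Gamma_A>0,\qquad\Gamma_B\le\gamma\ \text{ whenever }y\in\Omega_B. \tag{11}$$

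Relabel the coordinates so that $y_1\ge\dots\ge y_K$ and $A=\{1,\dots,k\}$. Write $b_l=b_{\{1,\dots,l\}}$ and $a=\nabla\psi(s,y)$. Translation invariance gives $\sum_ia_i=0$.

First suppose that the coordinates of $y$ are distinct. Then $b_l=\sum_{i\le l}\partial_i\log V$. Since $V$ is harmonic, $\nabla^2\log V+\|\nabla\log V\|^2=0$. Applying $\partial_A$ gives $\frac12\nabla^2b_k=-\nabla\log V\cdot\nabla b_k$. Summation by parts now yields
$$\tfrac12\nabla^2b_k+a\cdot\nabla b_k=(a-\nabla\log V)\cdot\nabla b_k=\sum_{l=1}^{K-1}m_l\Big(\sum_{i\le l}a_i-b_l\Big), \tag{12}$$
where $m_l=\partial_lb_k-\partial_{l+1}b_k$. The derivatives are
$$\partial_ib_k=-\sum_{j>k}(y_i-y_j)^{-2}\quad(i\le k),\qquad\partial_jb_k=\sum_{i\le k}(y_i-y_j)^{-2}\quad(j>k).$$
Each of these two sequences is nonincreasing in its index. Thus $m_l\ge0$ for $l\ne k$. Also $\sum_lm_l=\partial_1b_k-\partial_Kb_k<0$.

By (11), each bracket in the last sum of (12) is at most $\gamma$, with equality for $l=k$. Therefore (10) gives $\mathcal L\Gamma_A\le\gamma\sum_lm_l<0$, contradicting (11).

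If $y$ has ties, keep $a$ fixed and apply (12) at points $y'\to y$ with strictly decreasing coordinates. The left side and the coefficients $m_l$ are continuous at $y$, since $y_k>y_{k+1}$. If $y_l>y_{l+1}$, the $l$-th bracket converges to a value at most $\gamma$, with equality for $l=k$. If $y_l=y_{l+1}$, the bracket tends to $-\infty$ and its coefficient is nonnegative. We again obtain $\mathcal L\Gamma_A\le\gamma\sum_lm_l<0$. Hence $P_su\in\mathcal U$.

**Step 2.** For $0<\epsilon<1$, let $\omega_\epsilon$ be smooth and nondecreasing, equal to $\epsilon$ on $(-\infty,-\epsilon]$ and to one on $[0,\infty)$. For a chamber $C$, put
$$J_C(y)=\prod_{i\text{ ranked above }j\text{ in }C}\omega_\epsilon(y_i-y_j).$$
Consider one factor on $\Omega_A$. If $i$ and $j$ lie on the same side of $A$, its $\partial_A$ derivative is zero. If $i\in A$ and $j\notin A$, the factor equals one. If $i\notin A$ and $j\in A$, its derivative is $-\omega_\epsilon'\le0$. Thus $\partial_A\log J_C\le0$ on $\Omega_A$, and multiplication by $J_C$ preserves $\mathcal U$.

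**Step 3.** The constant function one belongs to $\mathcal U$. Steps 1 and 2, together with the Markov property, show that
$$u_\epsilon(y)=\mathbb E\prod_{j=0}^mJ_{C_j}(y+W(s_j))$$
belongs to $\mathcal U$. Relabel so that $y_1>\dots>y_K$. Then
$$y\cdot\nabla\log u_\epsilon=\sum_{l<K}(y_l-y_{l+1})\,\partial_{\{1,\dots,l\}}\log u_\epsilon\le\sum_{l<K}(y_l-y_{l+1})\,b_l(y)=p .$$
The last equality holds because each pair $i<j$ contributes exactly one. Integrating along the ray through $y$ shows that $\lambda^{-p}u_\epsilon(\lambda y)$ is nonincreasing. As $\epsilon\downarrow0$, dominated convergence gives $u_\epsilon(\lambda y)\to u(\lambda y)$. ∎

**Proof of Lemma 6.2.**
We use the Harris inequality, which states that increasing events of independent variables are positively correlated. The invariance principle holds along any sequence of our step laws, by Lyapunov's condition.

(i) Let $\pi_j=\mathbb P(\zeta>j)$. Wald's second identity gives
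$$\mathbb E[(S_m-x-\delta m)^2;\ \zeta>m]\le\mathbb E\min(\zeta,m)=\sum_{j<m}\pi_j .$$
Brownian motion is positive throughout $[1,64]$ with probability $\arcsin(1/8)/\pi>1/32$. Hence there are $j_0$ and $c_0$ such that
$$\mathbb P(S_i>x\text{ for all }j\le i\le64j)\ge1/32\qquad\text{whenever }j\ge j_0,\ \delta^2j\le c_0 .$$
The Harris inequality gives $\pi_{64j}\ge\pi_j/32$ for these $j$.

After decreasing $c_0$, the moment bound ensures that each step is positive with probability bounded below. Thus $\pi_{j_0}$ is bounded below. Iteration gives $\pi_j\le C\{m/(j+1)\}^{5/6}\pi_m$ for all $j<m$. Summing over $j$ proves (i).

(ii) Fix a small $\epsilon>0$ and put $m=\lfloor\epsilon s\rfloor$. By (i), along a subsequence, $S_m/\sqrt s$ given $\zeta>m$ converges in law to a variable $U_\epsilon\ge0$ with $\mathbb EU_\epsilon^2\le C\epsilon$. The Harris inequality and the central limit theorem give $\mathbb EU_\epsilon\ge c\sqrt\epsilon$. The constants $c,C>0$ do not depend on $\epsilon$.

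Let $f$ be bounded and continuous. By the Markov property and the invariance principle, along this subsequence,
$$\mathbb E[f(S_s/\sqrt s)\mid\zeta>s]\longrightarrow\frac{\mathbb E\,k_\epsilon f(U_\epsilon)}{\mathbb E\,k_\epsilon1(U_\epsilon)}, \tag{13}$$
where $k_\epsilon$ is the transition operator of Brownian motion with drift $\theta$, killed at zero:
$$k_\epsilon f(u)=\int_0^\infty f(y)\,\varphi_{1-\epsilon}\big(y-u-\theta(1-\epsilon)\big)\big(1-e^{-2uy/(1-\epsilon)}\big)\,dy .$$
This formula gives $|k_\epsilon f(u)|\le C_fu$ for all $u\ge0$. It also gives
$$\frac{k_\epsilon f(u)}u\longrightarrow\ell(f):=2\int_0^\infty f(y)\,y\varphi(y-\theta)\,dy\qquad\text{as }(u,\epsilon)\to(0,0).$$
Since $\mathbb E[U_\epsilon;\ U_\epsilon>\epsilon^{1/4}]\le C\epsilon^{3/4}=o(\mathbb EU_\epsilon)$, the ratio in (13) tends to $\ell(f)/\ell(1)$ as $\epsilon\downarrow0$. The left side of (13) does not depend on $\epsilon$, so each of its subsequential limits equals $\ell(f)/\ell(1)$. This proves (ii). ∎
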